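# High-dimensional changepoint estimation with corrupted coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that pools many series to find a sparse change in mean can be misled by a single faulty series. We study the model of Wang and Samworth (2018) when up to $m$ of the $p$ series are replaced by an adversary who sees all the data. We propose a clipped projection estimator that runs in nearly linear time and does not need the number, spacing, size or sparsity of the changes. Its guarantees are expressed through one explicit sum over the coordinates of the jump. For every jump with at most $p/2$ non-zero entries, this sum determines both the signal needed to count the changepoints and the best accuracy with which they can be located, up to universal constant factors in the noise level and in $m$. The case $m=0$ gives the conclusions of Wang and Samworth's main theorems under weaker conditions. For a change spread evenly over $k$ coordinates, of order $\sqrt k$ corrupted series cost nothing in the rate. When there are many more, and the change is strong, we also find the exact minimax constant.

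## 1 Introduction

In a large collection of time series, some are likely to be unreliable. A sensor may drift or be tampered with, and an individual series may jump for reasons of its own. Methods for sparse changes are especially exposed, because they are built to react to a few unusual coordinates.

Wang and Samworth (2018) consider $n$ independent Gaussian vectors in $\mathbb R^p$ with covariance $\sigma^2I_p$. The mean changes at points at least $n\tau$ apart, by $k$-sparse vectors of length at least $\vartheta$. Their method, `inspect`, estimates the direction of a change and projects the data on to it. For one changepoint, they show that a sample-splitting version has error $O(\sigma^2\vartheta^{-2}\log\log n)$ when $n\tau^2\vartheta^2\gtrsim\sigma^2k\log(p\log n)$. For several changepoints their bound is $O(\sigma^2\vartheta^{-2}\tau^{-4}\log(np))$. These are Theorems 3 and 5 of the arXiv version. Both require every series to follow the model. On their genomic data, the method reports 254 changepoints, which they attribute to outliers and to changes specific to individual patients.

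In this paper, up to $m$ series may be arbitrary. Our main contribution is to determine what this costs, for each jump vector and at every signal strength. As an example, consider one change spread evenly over $k$ coordinates, with $m$ at most a small multiple of $k$. If $n\tau\vartheta^2\gtrsim\sigma^2\{k\log(ep/k)+\log(1/\tau)+x\}$, then with probability $1-e^{-x}$ our error is at most of order
$$
\frac{\sigma^2}{\vartheta^2}\Bigl(x+\frac{m^2}{k}\Bigr). \tag{1}
$$
No estimator improves on this order. For a jump $\theta$, the second term equals $\sigma^2m^2/\|\theta\|_1^2$, so heavy corruption replaces the $\ell_2$ norm of the jump by its $\ell_1$ norm.

The method is again a projection, with two differences. The weight of each series depends on that series alone, and its contribution is clipped. The weights belong to a one-parameter family, indexed by the accuracy being attempted. A single exponential inequality shows that this family suffices for all jump vectors.

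The problem with $m=0$ has been studied extensively since `inspect`. Liu, Gao and Samworth (2021) found the minimax testing rate. Pilliat, Carpentier and Verzelen (2023) found the signal needed to count multiple changes; see also Moen, Glad and Tveten (2024). The localisation rate $\sigma^2/\vartheta^2$ is obtained by Verzelen et al. (2023) for one series, and by Kaul et al. (2021) and Kaul and Michailidis (2025) for sufficiently strong sparse changes. Wang and Shao (2023) treat weak dense changes. Reale, Price and Robertson (2026) find sharp asymptotic exponents for one sparse change away from the ends of the sample. In that setting their results are more precise than ours. None of these works allows a corrupted series, and the case $m\geq1$ is our subject.

In the robust literature, Li and Yu (2021) allow contaminated time points in one series. Fellouris, Bayraktar and Lai (2018) allow corrupted sensors in online detection, with known distributions before and after the change. We know of no earlier minimax theory for locating a high-dimensional change when coordinates are corrupted.

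Several of our tools are borrowed. Clipping the summands of a test is due to Huber (1965), and our rule for choosing among weights is in the spirit of Lepski (1990). The preliminary search follows Baranowski, Chen and Fryzlewicz (2019) and Pilliat et al. (2023). Duplicating a Gaussian sample by adding and subtracting noise appears in Nemirovski (2000). The lower bound combines the usual coupling argument of robust statistics with a prior that hides one coordinate in each group of rows. Reale et al. (2026) use such a prior with groups of equal size, together with a posterior calculation like the one in Lemma 9.

Section 2 describes the model and the rate. Sections 3 and 4 treat single and multiple changepoints, and Section 5 gives lower bounds. Proofs are in Section 6 and auxiliary results in Section 7.

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_0$ for the number of non-zero entries and $\Phi$ for the standard normal distribution function. Intervals of time points consist of integers, and powers of two include $1$. For a matrix $X$, the average of the columns indexed by $B$ is $\bar X_B$. Universal constants have not been optimised.

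## 2 Problem description

Let $X^*\in\mathbb R^{p\times n}$ have independent columns $X_t^*\sim N_p(\mu_t,\sigma^2I_p)$, with $\sigma$ known. The mean changes just after the times $z_1<\dots<z_\nu$. With $z_0:=0$ and $z_{\nu+1}:=n$, put
$$
\theta^{(i)}:=\mu_{z_i+1}-\mu_{z_i}\neq0,\qquad \Delta_i:=\min(z_i-z_{i-1},\,z_{i+1}-z_i).
$$
We observe a random matrix $X$, defined on the same probability space, that differs from $X^*$ in at most $m$ rows. The choice of rows and their new values may depend on $X^*$ in any way. The integer $m$ is supplied to the procedure. Some such input is needed, since a change confined to $m$ rows could have been forged. A star marks a statistic computed from $X^*$ instead of $X$.

For $\eta\in(0,1]$, $x\geq1$ and real $m\geq0$, define
$$
\psi_{\eta,x,m}(b):=\min\biggl\{\frac{\min(1,\eta|b|,\eta b^2)}{m},\ \frac{\eta^2b^2}{x},\ \frac{\eta(e^{b^2}-1)}{\sqrt{px}}\biggr\}, \tag{2}
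$$
omitting the first term if $m=0$. Our rate is
$$
\rho(\theta,\Delta,m,x):=\min\biggl\{d\in(0,\Delta]:\ \sum_{j=1}^p\psi_{\sqrt{d/\Delta},\,x,\,m}\bigl(\sqrt\Delta\,\theta_j/\sigma\bigr)\geq1\biggr\}, \tag{3}
$$
with $\min\emptyset:=\infty$.

To interpret (2), consider the evidence that one coordinate gives against moving a changepoint by $d$. The adversary can erase it, the noise can mask it, or the coordinate can be hidden among unchanged ones. These options use up, respectively, part of the $m$ corruptions, part of the error exponent $x$ and part of the $p$ rows. The terms in (2) are the fractions used.

The function $\psi$ increases in $\eta$ and $|b|$, and decreases in $x$ and $m$. For $s\geq1$, checking each term gives
$$
\psi_{\eta,x,m}(sb)\geq s\,\psi_{\eta,x,sm}(b),\qquad \psi_{\eta/s,x,m}\geq s^{-2}\psi_{\eta,x,m},\qquad \psi_{\eta,sx,m}\geq s^{-1}\psi_{\eta,x,m}. \tag{4}
$$
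For fixed $d$, each summand in (3) is non-decreasing in $\Delta$, so $\rho$ is non-increasing in $\Delta$.

Suppose that $\theta$ has $k$ non-zero entries of equal magnitude, and $\|\theta\|_2=\vartheta$. Then
$$
\rho(\theta,\Delta,m,x)=\max\biggl\{\frac{\sigma^2x}{\vartheta^2},\ \frac{\sigma^2m^2}{k\vartheta^2},\ \frac{\sigma^4m^2}{\Delta\vartheta^4},\ \frac{\Delta px}{k^2(e^{\Delta\vartheta^2/(k\sigma^2)}-1)^2}\biggr\}, \tag{5}
$$
provided that $k\geq m$ and the maximum is at most $\Delta$. Otherwise $\rho=\infty$. If $\Delta\vartheta^2\geq\sigma^2k\log(ep/k)$, the third term is at most the second. The fourth is then at most the first, because $e^u-1\geq ue^{u/2}$ for $u\geq0$. This gives (1).

## 3 Clipped projection estimator for a single changepoint

Let $\operatorname{clip}$ denote projection on to $[-1/m,1/m]$, or the identity if $m=0$. For $y,u\in\mathbb R^p$, define
$$
S_{\eta,x}(y,u):=\sum_{j=1}^p\operatorname{clip}\{w(y_j)u_j\},\qquad w(y_j):=\frac{\psi_{\eta,x,m}(y_j/4)}{y_j},\quad w(0):=0.
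$$
Here $y$ supplies the direction and $u$ is projected on to it. The statistic is odd in $u$. Changing $m$ of the pairs $(y_j,u_j)$ changes it by at most $2$, so it is enough to study uncorrupted data.

**Proposition 1.** *There are universal constants $c_0\in(0,1]$ and $A>0$ with the following property. Let $Y\sim N_p(\beta,I_p)$ and $U\sim N_p(\beta,v^2I_p)$ be independent, where $1\leq v\leq1/\eta$. Then*
$$
\mathbb P\biggl\{S_{\eta,x}(Y,U)\leq c_0\sum_{j=1}^p\psi_{\eta,x,m}(\beta_j/8)-A\biggr\}\leq\exp\Bigl(-\frac{10x}{\eta^2v^2}\Bigr).
$$

From now on, $\xi:=A+2$ and $C:=\lceil1536\,\xi/c_0\rceil$.

For a power of two $h$, put $\bar h:=h$ if $h\geq2$ and $\bar h:=0$ if $h=1$. A *window* of scale $h$ is specified by a multiple $g$ of $\lceil h/2\rceil$ for which the blocks
$$
L:=(g-h,g],\qquad R:=(g+\bar h,g+\bar h+h]
$$
lie in $[1,n]$. Its *core* is $[g,g+\bar h]$ and its *span* is $[g-h+1,g+\bar h+h-1]$. The window *isolates* a changepoint if that changepoint lies in the core and no other lies in the span.

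For a block $B\subseteq(g,g+\bar h]$, set
$$
Y:=\frac{\sqrt{h/2}}{\sigma}(\bar X_R-\bar X_L),\qquad U_B:=\frac{\sqrt{2h}}{\sigma}\Bigl(\bar X_B-\frac{\bar X_L+\bar X_R}{2}\Bigr).
$$
To label $B$, compute $S_{\eta_D,x}(Y,U_B)$ for $D=1,2,4,\dots,|B|$ in turn, where $\eta_D:=\sqrt{D/(3h)}$. The label is the sign of the first value whose magnitude exceeds $\xi$, and is $+$ if there is none. A label $+$ suggests that $B$ follows the change.

**Algorithm 1.** Input: $X$, $m$, $x\geq1$ and a window $(g,h)$.

1. If $h=1$, output $\hat z=g$. Otherwise set $[s,e]\leftarrow[g,g+h]$.
2. For $d=h,h/2,\dots,1$, divide $(s,e]$ into blocks of length $d$ and label them. Let $(r,r+d]$ be the first block labelled $+$, taking $r=e$ if there is none. Replace $[s,e]$ by $[s,e]\cap[r-d,r+d]$.
3. Output the last value of $r$ as $\hat z$.

**Theorem 2.** *Suppose that the window isolates a changepoint $z$ with jump $\theta$, and that $\Delta/8\leq h\leq\Delta$. Then*
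$$
\mathbb P\bigl\{|\hat z-z|>\rho(\theta/C,\Delta,Cm,x)\bigr\}\leq16e^{-10x}.
$$

The next section finds a suitable window from the data, whether there is one changepoint or many.

## 4 Estimating multiple changepoints

We use the same statistic to screen windows, giving priority to the narrowest.

**Algorithm 2.** Input: $X$, $m$ and $x\geq1$.

1. Draw an independent $\zeta\sim N_p(0,I_p)$. With $x_h:=x+\log(n/h)$, flag each window for which
$$S_{1,x_h}\bigl((Y+\zeta)/\sqrt2,\,(Y-\zeta)/\sqrt2\bigr)>\xi.$$
2. Go through the flagged windows in increasing order of scale. Keep a window if its span is disjoint from those already kept. Call the kept spans $J_1,\dots,J_{\hat\nu}$, from left to right.
3. For each $i$, take a window of largest scale whose core contains $J_i$ and whose span meets no other $J_l$. Obtain $\hat z_i$ from Algorithm 1 with this window and with $x+\log\hat\nu$ in place of $x$. If there is no such window, take $\hat z_i=\min J_i$.

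There are at most $4n$ windows. Using cumulative sums, the algorithm takes $O(np+n\log n)$ operations.

**Theorem 3.** *Suppose that*
$$
\rho\bigl(\theta^{(i)}/C,\ \Delta_i,\ Cm,\ x+\log(n/\Delta_i)\bigr)<\infty\qquad\text{for }1\leq i\leq\nu. \tag{6}
$$
*Then, with probability at least $1-e^{-x}$, the output of Algorithm 2 satisfies $\hat\nu=\nu$ and*
$$
|\hat z_i-z_i|\leq\rho\bigl(\theta^{(i)}/C,\ \Delta_i,\ Cm,\ x+\log\nu\bigr)\qquad\text{for }1\leq i\leq\nu. \tag{7}
$$

No sparsity is assumed. When $\nu\geq1$, the proof only needs at most $m$ rows to be corrupted within each stretch $(z_{i-1},z_{i+1}]$. The faulty series may therefore vary along the sample.

We next state the result in the parameters of Wang and Samworth.

**Corollary 4.** *Let $\nu\geq1$. Suppose that, for every $i$, we have $\Delta_i\geq n\tau$ and $\|\theta^{(i)}\|_0\leq k$, and that $\theta^{(i)}$ has length at least $\vartheta$ after its $Cm$ entries of largest magnitude are deleted. Put $\gamma:=x+\log(1/\tau)$, $x':=x+\log\nu$ and $C':=2C^3$. If*
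$$
n\tau\vartheta^2\geq C'\sigma^2\Bigl\{k\log\Bigl(1+\frac{\sqrt{p\gamma}}{k}\Bigr)+\gamma+m\Bigr\}, \tag{8}
$$
*then, with probability at least $1-e^{-x}$, we have $\hat\nu=\nu$ and*
$$
\max_i|\hat z_i-z_i|\leq\max\biggl\{\frac{C'\sigma^2(m+x')}{\vartheta^2},\ \frac{n\tau px'}{k^2(e^{n\tau\vartheta^2/(C'k\sigma^2)}-1)^2}\biggr\}.
$$
*The second term may be omitted if $n\tau\vartheta^2\geq C'\sigma^2k\log(ep/k)$.*

For $m=0$, condition (8) is the threshold of Pilliat et al. (2023). Since $k\log(1+\sqrt{p\gamma}/k)\leq k\log(ep/k)+\gamma$, the error is then $O(\sigma^2x'/\vartheta^2)$ as soon as
$$
n\tau\vartheta^2\gtrsim\sigma^2\{k\log(ep/k)+x+\log(1/\tau)\}.
$$
With $x=1+\log\log n$, this follows from the hypothesis of Wang and Samworth's Theorem 3 and gives its conclusion. With $x=4\log(np)$, it follows from the hypotheses of their Theorem 5 and improves its bound by a factor of order $\tau^{-4}$.

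## 5 Optimality

Let $\mathcal P(\theta,\nu,\Delta,m)$ be the class of models from Section 2 with $\nu$ changepoints, in which every $\Delta_i$ is at least the integer $\Delta$ and every jump is a signed permutation of $\theta$. The estimators below may know $\theta$ and $\Delta$.

**Theorem 5.** *Let $1\leq\|\theta\|_0\leq p/2$ and $x\geq1$.*

*(a) Let $\nu\geq1$ and $n\geq4\nu\Delta$. If $d\leq\Delta$ is a positive integer with $d<\rho(2\theta,\Delta,m/2,x+\log\nu)$, then every estimator satisfies*
$$
\sup_{\mathcal P(\theta,\nu,\Delta,m)}\mathbb P\Bigl(\max_i|\hat z_i-z_i|\geq d/2\Bigr)\geq e^{-x}/72.
$$

*(b) Let $n\geq4\Delta$. If $\rho(2\theta,\Delta,m/2,x+\log(n/\Delta))=\infty$, then every estimator satisfies*
$$
\sup_{\mathcal P(\theta,0,\Delta,m)\cup\mathcal P(\theta,2,\Delta,m)}\mathbb P(\hat\nu\neq\nu)\geq e^{-x}/72.
$$

By (4), a constant factor in $x$ can be absorbed by rescaling $\theta$ and $m$. Thus (6) and (7) are both optimal for each such $\theta$, up to rounding and universal constant factors in $\sigma$ and $m$. In the regime of (1), the error is determined up to a constant factor. When the last term of (5) dominates and its exponent is large, the bounds differ in the constant in that exponent.

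If each changed coordinate is individually visible, an unweighted vote gives exact constants. Define
$$
T(d):=\sum_{j=1}^p\bigl\{2\Phi\bigl(\sqrt d\,|\theta_j|/(2\sigma)\bigr)-1\bigr\}.
$$

**Proposition 6.** *Consider $\mathcal P(\theta,1,\Delta,m)$ with $n\geq3\Delta$. Put $k:=\|\theta\|_0$ and $h:=\lfloor\Delta/2\rfloor$, and let $d\leq h$ be a positive integer.*

*(a) If $T(d)\leq2m-\sqrt{kx/2}$, then for every estimator some model has $\mathbb P(|\hat z-z_1|\geq d/2)\geq(1-e^{-x})/2$.*

*(b) Suppose that $h\theta_j^2>16\sigma^2(x+\log p)$ whenever $\theta_j\neq0$, and that*
$$T\bigl(2hd/(2h+d)\bigr)>2m+\sqrt{2k(x+\log n)}.$$
*Then some estimator has $\mathbb P(|\hat z-z_1|\leq d/2)\geq1-2e^{-x}$ throughout the class.*

For example, let the non-zero entries have magnitude $a$. Consider a sequence of problems with
$$
\limsup\frac mk<\frac12,\qquad\frac{m^2}{k\log n}\to\infty,\qquad\frac{\Delta a^2}{\sigma^2\log p}\to\infty,\qquad\frac{ak}{\sigma m}\to0.
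$$
The solution $d_*$ of $T(d_*)=2m$ then diverges and is $o(\Delta)$. For fixed $\varepsilon\in(0,1)$, the quantity $|T((1\pm\varepsilon)d_*)-2m|$ is of order $m$. Hence, at any fixed error probability in $(0,1/2)$, the minimax error is asymptotic to
$$
\frac{d_*}{2}=\frac{2\sigma^2}{a^2}\Bigl\{\Phi^{-1}\Bigl(\frac12+\frac mk\Bigr)\Bigr\}^2.
$$
If also $m=o(k)$, this is asymptotic to $4\pi\sigma^2m^2/\|\theta\|_1^2$.

## 6 Proofs of main results

By rescaling, we take $\sigma=1$ in Sections 6 and 7.

**Proof of Proposition 1.** Put $t:=x/(36\eta^2v^2)$. By independence of the coordinates and Lemma 7,
$$
\log\mathbb Ee^{-tS_{\eta,x}(Y,U)}\leq-c_0t\sum_j\psi_{\eta,x,m}(\beta_j/8)+C_0t.
$$
Markov's inequality gives the result with $A:=C_0+360$. ∎

**Proof of Theorem 2.** Write $\rho$ for the stated bound. We may assume that $\rho<\infty$ and $h\geq2$. Let $D_0$ be the smallest power of two that is at least $\rho/4$. Then either $D_0=1$ or $2D_0<\rho$. If $D_0>h$, then $|\hat z-z|\leq h<\rho$. We therefore assume that $D_0\leq h$.

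Put $\beta:=\sqrt{h/2}\,\theta$. We have $|\beta_j|\geq\sqrt\Delta|\theta_j|/4$ and $\eta_{D_0}^2\geq\rho/(12\Delta)$. By (4),
$$
\sum_j\psi_{\eta_{D_0},x,m}(\beta_j/8)\geq\frac1{12}\cdot\frac C{32}\sum_j\psi_{\sqrt{\rho/\Delta},x,Cm}\bigl(\sqrt\Delta\,\theta_j/C\bigr)\geq\frac{2\xi}{c_0}. \tag{9}
$$

Fix a block $B\subseteq(z,g+h]$ whose length $d\geq D_0$ is a power of two. The vectors $\bar X^*_R-\bar X^*_L$, $\bar X^*_R+\bar X^*_L$ and $\bar X_B^*$ are independent. Hence $Y^*\sim N_p(\beta,I_p)$ and $U^*_B\sim N_p(\beta,v^2I_p)$ are independent, where $v^2=1+2h/d$. Also $\eta_D^2v^2\leq D/d$.

Apply Proposition 1 for each power of two $D\leq D_0$, and recall that corruption changes the statistic by at most $2$. Outside an event of probability at most $\sum_{D\leq D_0}e^{-10xd/D}$, all the corresponding observed statistics exceed $-\xi$. By (9), the one with $D=D_0$ exceeds $\xi$. So $B$ is labelled $+$. By oddness, a block in $(g,z]$ is labelled $-$ outside an event with the same probability bound.

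For each $d$, at most eight blocks $(r,r+d]$ have $r\in g+d\mathbb Z$ and $z-4d\leq r\leq z+3d$. Consider those with $d\geq D_0$ that lie in $(g,z]$ or in $(z,g+h]$. They are all labelled correctly, except with probability at most
$$
8\sum_{l\geq0}(l+1)e^{-10x2^l}\leq16e^{-10x}.
$$

Suppose that they are. At the start of stage $d$, we have $s,e\in g+d\mathbb Z$ and $e-s\leq4d$. Assume inductively that $z\in[s,e]$, with $d\geq D_0$. If $r<e$, then $(r,r+d]$ is labelled $+$, so $z<r+d$. If $r>s$, then $(r-d,r]$ is labelled $-$, so $z>r-d$. Thus $z$ remains in the interval.

After stage $D_0$ the interval has length at most $2D_0$, and it contains $\hat z$. This proves the claim when $D_0>1$. If $D_0=1$, every block in the last stage lies on one side of $z$, so $\hat z=z$. ∎

**Proof of Theorem 3.** Let $H_i$ be the largest power of two not exceeding $\max(1,\Delta_i/4)$, and put $h_i:=\max(1,H_i/8)$. Then
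$$
H_i>\Delta_i/8,\qquad h_i>\Delta_i/64,\qquad 8\bar h_i\leq\bar H_i\leq\Delta_i/4.
$$
A span of scale $h$ has diameter at most $3\bar h$ and lies within $2\bar h$ of each point of its core. In particular, some window of scale $h_i$ isolates $z_i$.

*Screening.* The vectors $(Y^*\pm\zeta)/\sqrt2$ are independent and Gaussian with identity covariance. Their common mean is zero if the span contains no changepoint, and is $\sqrt h\,\theta^{(i)}/2$ if the window isolates $z_i$.

In the first case, Proposition 1 and oddness show that the window is flagged with probability at most $e^{-10x_h}$. In the second case, take $h=h_i$. Then $x_h\leq6\{x+\log(n/\Delta_i)\}$, so (4) and (6) give
$$
\sum_j\psi_{1,x_h,m}\bigl(\sqrt h\,\theta_j^{(i)}/16\bigr)\geq\frac16\cdot\frac C{128}\geq\frac{2\xi}{c_0}.
$$
This window is therefore flagged except with probability at most $e^{-10x_h}$.

There are at most $2n/h$ windows of scale $h$, and $\sum_h(2n/h)e^{-10x_h}\leq4e^{-10x}$. So there is an event $\Omega$, of probability at least $1-4e^{-10x}$, on which every flagged span contains a changepoint and each $z_i$ is isolated by a flagged window of scale $h_i$.

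*Counting.* Work on $\Omega$. By Step 2, the span of the flagged window just described meets a kept span of scale at most $h_i$. That kept span lies within $5\bar h_i<\Delta_i$ of $z_i$. It contains a changepoint, so it contains $z_i$ and no other.

The kept spans are disjoint and each contains a changepoint. It follows that $\hat\nu=\nu$, that $z_i\in J_i$, and that
$$
\operatorname{diam}(J_i)\leq3\bar h_i\leq\bar H_i/2\leq\Delta_i/8.
$$

*Localisation.* By this bound, some window of scale $H_i$ has $J_i$ in its core. Its span lies within $\Delta_i/2$ of $z_i$. For $l\neq i$, both $\Delta_i$ and $\Delta_l$ are at most $|z_i-z_l|$, so this span misses $J_l$.

The window chosen in Step 3 therefore isolates $z_i$ and has scale at least $H_i$. Any window isolating $z_i$ has scale at most $\Delta_i$. There are at most three powers of two in $(\Delta_i/8,\Delta_i]$, and at each scale at most three cores contain $z_i$. So the chosen window is one of at most nine fixed isolating windows.

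Apply Theorem 2 to each of them, with $x+\log\nu$ in place of $x$. The total failure probability is at most $4e^{-10x}+144e^{-10x}\leq e^{-x}$. ∎

**Proof of Corollary 4.** Since $\nu\leq1/\tau$, we have $x'\leq\gamma$. By (8), Lemma 8 applies to $(\theta^{(i)}/C,n\tau,Cm)$ with last argument $\gamma$ or $x'$. By monotonicity of $\rho$, the first choice verifies (6) and the second bounds (7).

For the final claim, put $u:=n\tau\vartheta^2/(C'k)\geq\log(ep/k)$. Then $(e^u-1)^2\geq u^2e^u\geq up/k$, so the second term is at most $C'x'/\vartheta^2$. ∎

**Proof of Theorem 5.** We prove both parts together, with the following choices.

- In (a), $N:=\lceil\nu/2\rceil$, $\eta:=\sqrt{d/\Delta}$ and $\gamma:=x+\log\nu$.
- In (b), $N:=\lfloor n/(4\Delta)\rfloor$, $\eta:=1$ and $\gamma:=x+\log(n/\Delta)$.

In either case $e^\gamma/N\leq8e^x$. Put $b_j:=\sqrt\Delta|\theta_j|$ and $\psi_j:=\psi_{\eta,\gamma,m/2}(2b_j)$. By hypothesis, $\sum_j\psi_j<1$. Partition the support of $\theta$ into $K_1,K_2,K_3$ according to which of the three terms in (2) attains the minimum.

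*The priors.* Assign disjoint groups of rows to the indices in the support. Index $j$ receives $q_j:=1$ row if $j\in K_1\cup K_2$, and $q_j:=\lceil p\psi_j/2\rceil$ rows if $j\in K_3$. At most $\|\theta\|_0+p/2\leq p$ rows are needed. Form a random signed permutation $\theta'$ of $\theta$ by placing $\theta_j$ in a uniformly chosen row of its group, with a uniform sign, independently over $j$.

Divide the first $4N\Delta$ columns into $N$ slots of length $4\Delta$, each with an independent copy of $\theta'$. A *bump* in a slot is a run of columns with mean $\theta'$, beginning at column $\Delta+1$ of the slot. All other means are zero. Let $\ell$ be a uniformly chosen slot.

- In (a), the first prior puts a bump of length $\Delta$ in every slot. The second is the same, except that the bump in slot $\ell$ has length $\Delta+d$. If $\nu$ is odd, shift the pattern $\Delta$ columns to the left, so that the first bump contributes one changepoint.
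- In (b), the first prior has no bump. The second has one bump of length $\Delta$, in slot $\ell$.

Both priors are supported on the stated classes. Let $Q_0$ and $Q_1$ be the resulting laws of $X^*$.

*Divergences.* Given $\ell$, the two laws differ only in slot $\ell$. By sufficiency, the rows of group $j$ in that slot reduce to one of the pairs in Lemma 9, with $b=b_j$ and $q=q_j$. Writing $\mathrm{TV}_j$ and $\chi^2_j$ for the divergences of that pair, we obtain
$$
\mathrm{TV}_j\leq m\psi_j/2\quad(j\in K_1),\qquad\log(1+\chi_j^2)\leq\gamma\psi_j\quad(j\in K_2\cup K_3).
$$
For $j\in K_3$, this uses $\chi_j^2\leq p\gamma\psi_j^2/(10q_j)$.

Let $Q_0'$ and $Q_1'$ be the marginal laws of the rows not assigned to $K_1$. Under $Q_0'$, the likelihood ratio is an average of $N$ independent variables, each with mean one and second moment at most $e^\gamma$. Thus $1+\chi^2(Q_1',Q_0')\leq9e^x$. The inequality $1-\mathrm{TV}\geq1/\{2(1+\chi^2)\}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7) gives
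$$
1-\mathrm{TV}(Q_0',Q_1')\geq e^{-x}/18.
$$

*The coupling.* We construct $X^0\sim Q_0$ and $X^1\sim Q_1$ together. First draw $\ell$ and the rows of $X^1$ not assigned to $K_1$. Couple these rows maximally with the same rows of $X^0$.

Then, given $\ell$ and independently of everything else, couple each row assigned to $K_1$ maximally. The law of these rows of $X^0$ does not depend on $\ell$, so $X^0$ has law $Q_0$. Given $\ell$, the expected number of these rows that disagree is at most $m/2$. By Markov's inequality, the event $E$ that $X^0$ and $X^1$ differ in at most $m$ rows has probability at least $e^{-x}/36$.

Under the first prior, let the observation be $X^0$. Under the second, let it be $X^0$ on $E$ and $X^1$ otherwise. Conditionally on the mean matrices, both are models in the stated classes. On $E$, an estimator gives the same answer in the two experiments. But one changepoint differs by $d$ in (a), and the number of changepoints differs in (b). The two average error probabilities therefore sum to at least $\mathbb P(E)$. ∎

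**Proof of Proposition 6.** (a) Let the mean change from $0$ to $\theta$, either at $\Delta$ or at $\Delta+d$. The total variation distance in row $j$ is the $j$th summand of $T(d)$. Couple the rows maximally and independently. By Hoeffding's inequality, at most $2m$ rows disagree with probability at least $1-e^{-x}$. On that event, some matrix is within $m$ rows of both data matrices, and we present it in both experiments. Any estimate is then at distance at least $d/2$ from one of the two changepoints.

(b) Define $Y$ and $U_B$ as in Section 3, with $L$ and $R$ now the first and last $h$ columns. Put $\lambda:=\sqrt{2(x+\log p)}$ and
$$
M_t:=\sum_{j:\,|Y_j|>\lambda}\operatorname{sgn}(Y_j)\operatorname{sgn}\bigl((U_{(t,t+d]})_j\bigr),\qquad\Delta-d\leq t\leq n-\Delta.
$$
These blocks avoid $L$ and $R$. With probability at least $1-e^{-x}$, we have $\|Y^*-\mathbb EY^*\|_\infty\leq\lambda$. Thresholding $Y^*$ then recovers the support and signs of the jump.

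With the true support and signs, the uncorrupted vote is a sum of $k$ independent signs. Its mean is $T(2hd/(2h+d))$ if $t\geq z_1$, and the negative of this if $t\leq z_1-d$. Corruption changes $M_t$ by at most $2m$.

By Hoeffding's inequality and a union bound, outside a further event of probability at most $e^{-x}$, we have $M_t>0$ for $t\geq z_1$ and $M_t<0$ for $t\leq z_1-d$. The first $t$ with $M_t>0$ then lies in $(z_1-d,z_1]$. Take $\hat z:=t+\lfloor d/2\rfloor$. ∎

## 7 Auxiliary results

The first lemma controls the contribution of one coordinate to the clipped projection. We abbreviate $\psi_{\eta,x,m}$ to $\psi$.

**Lemma 7.** *Let $Y\sim N(b,1)$ and $U\sim N(b,v^2)$ be independent, with $1\leq v\leq1/\eta$. Put $t:=x/(36\eta^2v^2)$. There are universal constants $c_0\in(0,1]$ and $C_0>0$ such that*
$$
\log\mathbb E\exp\bigl[-t\operatorname{clip}\{w(Y)U\}\bigr]\leq-c_0t\,\psi(b/8)+C_0t/p.
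$$

*Proof.* By symmetry, assume that $b\geq0$. Condition on $|Y|=y>0$, and put
$$
a:=w(y),\qquad q:=t\psi(y/4)=tay,\qquad V:=t^2a^2v^2.
$$
From (2) and the inequality $e^u-1\leq\sqrt u\,e^u$,
$$
ay\leq\frac1m,\qquad av\leq\frac1m,\qquad tav^2\leq\frac y{36},\qquad a\leq\frac{\eta e^{y^2/16}}{\sqrt{px}}.
$$
Consequently,
$$
V\leq\min\Bigl\{\frac q{36},\ \frac{y^2}{36^2},\ \frac{te^{y^2/8}}{p}\Bigr\}. \tag{10}
$$

Let $f(b):=\mathbb E\operatorname{clip}(aU)$, with $a$ held fixed. Then $f(0)=0$ and $f'(b)=a\,\mathbb P(|aU|<1/m)$. If $ab\leq1/m$, this probability is at least $\mathbb P(-v<U-b<0)\geq1/3$. Therefore $\frac13\min(ab,1/m)\leq f(b)\leq ab$, and so
$$
\tfrac13q\min(1,b/y)\leq tf(b)\leq by/2.
$$

An $L$-Lipschitz function $F$ of a standard normal variable satisfies $\log\mathbb Ee^{s(F-\mathbb EF)}\leq s^2L^2/2$ for all real $s$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). We apply this to $\operatorname{clip}(aU)$, with $L=av$. Given $|Y|=y$, the values $Y=\pm y$ have probabilities $e^{\pm by}/(2\cosh by)$. The conditional expectation of the exponential in the lemma is thus at most
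$$
e^{V/2}\,\frac{\cosh\{by-tf(b)\}}{\cosh(by)}\leq\exp\{V/2-tf(b)\tanh(by/2)\}\leq e^{V/2-G},
$$
where
$$
G:=\tfrac19\,q\min(1,b/y)\min(1,by).
$$
The last step uses $\tanh(s/2)\geq\min(1,s)/3$ for $s\geq0$.

Let $\mathcal N:=\{y\leq2\}\cup\{y\geq4b\}$. Off $\mathcal N$, we have $G\geq q/36\geq V$. Hence $V/2-G\leq(V\mathbf 1_{\mathcal N}-G)/2$ for every $y$. By Cauchy–Schwarz, the expectation in the lemma is at most
$$
\bigl(\mathbb Ee^{V\mathbf 1_{\mathcal N}}\bigr)^{1/2}\bigl(\mathbb Ee^{-G}\bigr)^{1/2}. \tag{11}
$$

Put $Z:=Y-b$. On $\mathcal N$ we have $y\leq\max(2,4|Z|/3)$. Using $e^V-1\leq Ve^V$ and (10),
$$
\mathbb Ee^{V\mathbf 1_{\mathcal N}}\leq1+\frac tp\,\mathbb E\exp\Bigl\{\Bigl(\frac18+\frac1{36^2}\Bigr)\max\Bigl(4,\frac{16Z^2}9\Bigr)\Bigr\}=:1+\frac{2C_0t}p.
$$
The constant $C_0$ is finite because the coefficient of $Z^2$ is below $1/2$.

For the second factor in (11), put $u:=t\psi(b/8)/27$ and $\alpha:=\exp\{-\max(1,b^2)/8\}$. We claim that $\mathbb P(G<u)\leq\alpha$.

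- If $b\leq1$, the event $\{1\leq y\leq2\}$ has probability at least $1/8\geq1-\alpha$. On it, $G\geq tb^2\psi(1/4)/18\geq u$, because $\psi(s)/s^2$ is non-decreasing on $(0,1]$.
- If $b>1$, the event $\{|Z|\leq b/2\}$ has probability at least $1-\alpha$. On it, $q\geq t\psi(b/8)$, $b/y\geq2/3$ and $by\geq1/2$, so $G\geq u$.

It follows that $\mathbb Ee^{-G}\leq\alpha+(1-\alpha)e^{-u}$. The right-hand side is log-convex in $u$. It equals $1$ at $u=0$ and $\alpha(2-\alpha)$ at $u=\log(1/\alpha)$.

The ratio $\log\{\alpha(2-\alpha)\}/\log\alpha$ is positive and continuous on $(0,e^{-1/8}]$, and tends to $1$ at zero. It is therefore at least a universal constant $c\in(0,1]$. The second term in (2) gives $u\leq b^2/36\leq\log(1/\alpha)$, so log-convexity yields $\mathbb Ee^{-G}\leq e^{-cu}$. Substituting in (11) proves the lemma with $c_0:=c/54$. ∎

The next lemma bounds the rate over sparse vectors.

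**Lemma 8.** *Let $m\geq0$ be an integer and $\|\theta\|_0\leq k$. Suppose that $\theta$ has length at least $\vartheta>0$ after its $m$ entries of largest magnitude are deleted. Put $u:=\Delta\vartheta^2/(2k)$ and*
$$
d:=\max\Bigl\{\frac{2(m+x)}{\vartheta^2},\ \frac{\Delta px}{k^2(e^u-1)^2}\Bigr\}.
$$
*If $d\leq\Delta$, then $\rho(\theta,\Delta,m,x)\leq d$.*

*Proof.* Take $\eta:=\sqrt{d/\Delta}$, so that
$$
\frac{\eta^2}{m+x}\geq\frac1{ku},\qquad\frac{\eta(e^u-1)}{\sqrt{px}}\geq\frac1k.
$$
We have $\min(1,\eta|b|,\eta b^2)\geq\min(1,\eta^2b^2)$. For $b^2\geq u$, convexity also gives $e^{b^2}-1\geq(b^2/u)(e^u-1)$. For such $b$, therefore, $\psi(b)\geq\min\{1/m,\,b^2/(ku)\}$.

Put $b_j:=\sqrt\Delta\,\theta_j$. If $m\geq1$ and at least $m$ indices have $\psi(b_j)\geq1/m$, we are done. Otherwise, discard any such indices, together with those for which $b_j^2<u$. The remaining indices satisfy $\sum b_j^2\geq\Delta\vartheta^2-ku=ku$. Hence $\sum_j\psi(b_j)\geq1$. ∎

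The final lemma supplies the divergence bounds for Theorem 5.

**Lemma 9.** *Let $b>0$ and $\eta\in(0,1]$. Let $\beta$ be uniform on $\{\pm be_1,\dots,\pm be_q\}$, where the $e_i$ are the standard basis vectors of $\mathbb R^q$. Let $Z,Z'\sim N_q(0,I_q)$, with $\beta,Z,Z'$ independent. Suppose that $P_0,P_1$ are either*

- *the laws of $(\beta+Z,Z')$ and $(\beta+Z,\eta\beta+Z')$, or*
- *the laws of $Z$ and $\beta+Z$, in which case $\eta=1$.*

*Then*
$$
\chi^2(P_1,P_0)\leq\min\Bigl\{e^{\eta^2b^2}-1,\ \frac{\eta^2(e^{4b^2}-1)^2}{10q}\Bigr\},\qquad\mathrm{TV}(P_0,P_1)\leq\min(1,2\eta b,4\eta b^2).
$$

*Proof.* Put $s:=\eta^2b^2$. Revealing $\beta$ can only increase either divergence, so $\chi^2\leq e^s-1$ and $\mathrm{TV}\leq\eta b/2$. We show that
$$
\chi^2\leq\frac{3\eta^2b^4e^{3b^2}}{2q}. \tag{12}
$$
For the second pair, this follows from $\chi^2=\{\cosh(b^2)-1\}/q$.

For the first pair, let $\beta',\beta''$ be independent draws from the posterior of $\beta$ given $Y:=\beta+Z$. Put $\varepsilon:=\langle\beta',\beta''\rangle/b^2\in\{0,\pm1\}$. Integrating the squared likelihood ratio over $Z'$ gives
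$$
\chi^2=\mathbb Ee^{s\varepsilon}-1=(\cosh s-1)\,\mathbb E\varepsilon^2+\sinh s\;\mathbb E\varepsilon.
$$
With $\Lambda:=\sum_i\cosh(bY_i)\geq q$, we have
$$
\mathbb E(\varepsilon^2\mid Y)=\Lambda^{-2}\sum_i\cosh^2(bY_i),\qquad\mathbb E(\varepsilon\mid Y)=\Lambda^{-2}\sum_i\sinh^2(bY_i).
$$
The density of $Y$ with respect to $N_q(0,I_q)$ is $e^{-b^2/2}\Lambda/q$. Therefore
$$
\mathbb E\varepsilon^2\leq\frac{e^{2b^2}+1}{2q}\leq\frac{e^{2b^2}}q,\qquad\mathbb E\varepsilon\leq\frac{e^{2b^2}-1}{2q}\leq\frac{b^2e^{2b^2}}q.
$$
Now (12) follows from $\cosh s-1\leq s^2e^s/2$ and $\sinh s\leq se^s$.

Since $(e^{4b^2}-1)^2\geq16b^4e^{4b^2}$, inequality (12) gives the stated bound on $\chi^2$. For $b\leq1$, it also gives $\mathrm{TV}\leq\frac12\sqrt{\chi^2}\leq4\eta b^2$. For $b>1$, this follows from $\mathrm{TV}\leq\eta b/2$. ∎
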